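\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lk}{\mathcal{L}_{\mathbf{k}}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Which Volatility Roots Allow A Simplified Condition For Quantile Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
For a single heteroscedastic predictor, Peng and Qi (2025) showed under moment conditions that the identification condition of quantile regression can be restated in terms of the innovations alone. With several predictors, volatility enters through a square root of a covariance matrix. We determine which continuously differentiable, scale-equivariant square roots preserve this restatement whenever the volatility has all moments and the innovation has a moment-generating function. Up to fixed linear maps, they are exactly the block triangular roots with symmetric positive definite diagonal blocks. For every other such root, including the one that is natural for dynamic conditional correlation models, we construct a counterexample with normal innovations and a periodic volatility confined to an arbitrarily small ball. A second example shows that the theorem of Peng and Qi on removing a pure scale, which needs no moments of the volatility, fails for the symmetric root in dimension two.
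\end{quote}

\section{Introduction}

Quantile regression describes a conditional quantile of a response through a set of predictors; see Koenker (2005). In risk management there is usually more than one predictor. The CoVaR regressions of Adrian and Brunnermeier (2016) use a vector of state variables, and the predictability tests of Lee (2016) allow several persistent regressors. A heteroscedastic vector is written as a standardized innovation multiplied by a square root of a covariance matrix $\Sigma$, and this root has to be chosen. Three choices are common.

The first is the symmetric root $\Sigma^{1/2}$. The second is the lower triangular Cholesky factor. The third is the correlation root $DR^{1/2}$, where $D$ is the diagonal matrix of standard deviations and $R$ is the correlation matrix. It is the natural factorization when variances and correlations are modeled separately, as in Engle (2002). Kessy, Lewin and Strimmer (2018) compare these roots as whitening transformations, and Hafner, Herwartz and Maxand (2022) study the choice of root in structural volatility models.

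To treat all choices together, we call $r$ a \emph{root} if it is a continuously differentiable map from the positive definite $d\times d$ matrices to the real $d\times d$ matrices such that
\[
r(\Sigma)r(\Sigma)^\top=\Sigma\quad\text{and}\quad r(s^2\Sigma)=s\,r(\Sigma)\quad\text{for } s>0.
\]
Consider the following model with a $d$-dimensional predictor:
\begin{equation}\label{QR}
\left\{\begin{array}{l}
Y_t=\alpha_q+\beta_q^\top X_t+U_t,\quad X_t=\mu+\rho X_{t-1}+V_t+\sum_{j\ge1}c_jV_{t-j},\\
V_t=r(\Sigma_t)\eta_t,\quad U_t=\sigma_t\varepsilon_t,\\
\text{the vectors }(\varepsilon_t,\eta_t)\text{ are independent and identically distributed},\\
(\varepsilon_t,\eta_t)\text{ is independent of }\{(\sigma_s,\Sigma_s,\eta_{s-1},X_{s-1}):s\le t\}.
\end{array}\right.
\end{equation}
Here $\{(\sigma_t,\Sigma_t)\}$ is stationary, $\sigma_t>0$, $\rho\in(-1,1]$, and the series converges almost surely. The process $\{X_t\}$ is either the causal stationary solution or is started from a constant. For $q\in(0,1)$, the usual identification condition is
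\begin{equation}\label{con1}
\P(U_t\le0|X_t)=q,
\end{equation}
and two simpler candidates are
\begin{equation}\label{con2}
\P(U_t\le0|V_t)=q
\end{equation}
and
\begin{equation}\label{con3}
\P(\varepsilon_t\le0|\eta_t)=q.
\end{equation}
Condition (\ref{con3}) always implies the other two. For $d=1$, Peng and Qi (2025) proved two converses. By their Theorem 3, (\ref{con1}) implies (\ref{con3}) if $\eta_t$ has a moment-generating function and both the volatility and $X_t-V_t$ have all moments. By their Theorem 2, (\ref{con2}) implies (\ref{con3}) for an arbitrary volatility if $|\eta_t|$ has a finite moment of some positive order and of some negative order. We know of no earlier version of these results for matrix volatility.

This raises two questions for $d\ge2$. For which roots does the first converse survive? Does the second survive for the symmetric root, the most direct analogue of a positive scale?

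For positive integers $\mathbf k=(k_1,\dots,k_b)$ with sum $d$, let $\Lk$ be the space of real block lower triangular matrices whose diagonal blocks are symmetric and have sizes $k_1,\dots,k_b$. Let $\Lk^+$ be the subset on which these blocks are positive definite. We say that $r$ is of \emph{block Cholesky type} if there are $\mathbf k$ and fixed invertible matrices $A$ and $B$ such that
\begin{equation}\label{type}
r(\Sigma)\in A\,\Lk^+B\quad\text{for all }\Sigma.
\end{equation}
The symmetric root has this form with $\mathbf k=(d)$, and the Cholesky factor with $\mathbf k=(1,\dots,1)$. The correlation root does not have this form for any $d\ge2$.

We answer both questions. For a root of block Cholesky type, the three conditions are equivalent whenever $\Sigma_t$ has all moments and $\eta_t$ has a moment-generating function (Theorem \ref{thm1}). Our main result is that no other root has this property. For each of them there is a model in which (\ref{con1}) holds and (\ref{con3}) fails, although $\eta_t$ is standard normal and $\Sigma_t$ takes finitely many values that are as close together as we please (Theorem \ref{thm2}). The answer to the second question is negative. For the symmetric root in dimension two, no prescribed finite number of moments of $\Sigma_t$ makes (\ref{con2}) imply (\ref{con3}), even with normal innovations (Theorem \ref{thm3}).

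\section{Main Results}

We begin with five lemmas. The first is a cancellation law, the next three show that it forces the form (\ref{type}), and the fifth constructs a random positive definite matrix that cannot be cancelled. The three theorems follow from them.

Throughout, $\|\cdot\|$ is the operator norm, $\top$ denotes transposition without conjugation, and $\otimes$ is the tensor product. A moment-generating function is said to exist if it is finite near the origin.

\begin{lemma}\label{lem1}
Let $Z$ be a random matrix in $A\Lk^+B$, where $A$ and $B$ are fixed and invertible, and assume $\E\|Z\|^n<\infty$ for all $n\ge1$. Let $W$, $Y_0$ and $Y_1$ be random vectors in $\R^d$ such that $Y_0$ and $Y_1$ are independent of $(Z,W)$ and have moment-generating functions. If $ZY_0+W$ and $ZY_1+W$ have the same law, then so do $Y_0$ and $Y_1$.
\end{lemma}

\begin{proof}
Passing to $A^{-1}ZB^{-1}$, $BY_j$ and $A^{-1}W$, we may take $A=B=I$. Suppose the laws of $Y_0$ and $Y_1$ differ. They are determined by their moments, so there is a least $n\ge1$ with $M=\E Y_0^{\otimes n}-\E Y_1^{\otimes n}\ne0$. The difference $\Delta$ of the two characteristic functions satisfies $|\Delta(\xi)|\le C|\xi|^n$ for all $\xi$, and $\Delta(\xi)=i^n\langle M,\xi^{\otimes n}\rangle/n!+o(|\xi|^n)$ as $\xi\to0$. By dominated convergence,
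\[
0=\lim_{s\downarrow0}s^{-n}\E\{e^{is\xi^\top W}\Delta(sZ^\top\xi)\}
=\frac{i^n}{n!}\big\langle \E(Z^{\otimes n})M,\xi^{\otimes n}\big\rangle,\qquad \xi\in\R^d.
\]
The tensor $\E(Z^{\otimes n})M$ is symmetric, so it is zero.

Write $Z_{ij}$ for the blocks of $Z$. The blocks of $Z^{\otimes n}$ are $Z_{i_1j_1}\otimes\cdots\otimes Z_{i_nj_n}$. When the multi-indices are ordered lexicographically, $Z^{\otimes n}$ is block lower triangular with symmetric positive definite diagonal blocks. The same is true of its expectation, which is therefore invertible. This contradicts $M\ne0$.
\end{proof}

We call a set of invertible matrices \emph{resonant} if it contains $Z_1,\dots,Z_m$ such that
\begin{equation}\label{res}
\sum_{j=1}^mp_jQ(Z_j^\top\xi)=0\quad\text{for all }\xi\in\R^d,
\end{equation}
for some $p_1,\dots,p_m>0$ and some nonzero real homogeneous polynomial $Q$ of degree $n\ge1$. Resonance is unchanged when the set is multiplied on either side by an invertible matrix. A sufficient condition is
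\begin{equation}\label{res2}
\sum_{j=1}^mp_j(Z_j\ell)^{\otimes n}=0\quad\text{for some }\ell\in\C^d\setminus\{0\},
\end{equation}
since then the real or the imaginary part of $(\ell^\top\xi)^n$ serves as $Q$.

Let $f$ be a $C^1$ map from a connected open subset of a Euclidean space into the invertible real $d\times d$ matrices, and let $T_x$ be the range of its derivative $Df(x)$. We call $f$ \emph{admissible} if every point $x$ satisfies $\dim T_x\ge d(d+1)/2$ and has a neighborhood whose image under $f$ is not resonant. If $f$ is admissible, so is $AfB$ for all invertible $A$ and $B$. We say that $f$ is \emph{normalized} at $x_0$ if $f(x_0)=I$ and $T_{x_0}=\Lk$ for some $\mathbf k$.

We use one result from linear algebra, the real case of Theorems 1.2 and 1.3 of de Seguins Pazzis (2025), with the order of the coordinates reversed.

\medskip
\noindent\textbf{(S)} \emph{If a linear space of real $d\times d$ matrices has dimension $d(d+1)/2$ and all its elements have only real eigenvalues, then it equals $A\Lk A^{-1}$ for some $\mathbf k$ and some invertible real matrix $A$.}

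\begin{lemma}\label{lem2}
If $f$ is admissible, then for every $x_0$ there are invertible matrices $A$ and $B$ such that $AfB$ is normalized at $x_0$.
\end{lemma}

\begin{proof}
We may assume $f(x_0)=I$. Suppose that $S=Df(x_0)v$ has a nonreal eigenvalue. Then so does $Z(s)=f(x_0+sv)=I+sS+o(s)$ for all small $s>0$. The largest principal argument of an eigenvalue of $Z(s)$ is continuous for small $s$, is zero at $s=0$, and is positive for small $s>0$. Hence there are arbitrarily small $s$ for which $Z(s)\ell=\lambda\ell$ with $\ell\ne0$ and $\arg\lambda=\pi/n$ for some integer $n$. Then
\[
|\lambda|^n\ell^{\otimes n}+(Z(s)\ell)^{\otimes n}=0,
\]
which contradicts admissibility by (\ref{res2}).

Thus all elements of $T_{x_0}$ have only real eigenvalues. In particular $T_{x_0}$ contains no nonzero skew-symmetric matrix, so its dimension is exactly $d(d+1)/2$. Now apply (S).
\end{proof}

Lemma \ref{lem2} describes each tangent space, but it does not prevent the image of $f$ from being curved. The next two lemmas rule this out. When $d\ge2$ and $f$ is normalized, put $H=\diag(I_{k_1},0)$, and note that $S^\top H$ is symmetric for every $S\in\Lk$. Call $\ell\in\C^d$ \emph{generic} if its coordinates $\ell_1$ and $\ell_2$ are linearly independent over $\R$. Generic vectors form a dense open set.

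\begin{lemma}\label{lem3}
Assume $d\ge2$, $f$ is admissible and normalized at $x_0$, and $\ell$ is generic. Then
\begin{equation}\label{hyp0}
T_{x_0}\ell=\{w\in\C^d:\Im(w^\top H\bar\ell)=0\}.
\end{equation}
Moreover, there is a function $F_\ell$, holomorphic near $\ell$ and homogeneous of degree one, such that for all $x$ near $x_0$ the vector $N_\ell(x)=\nabla F_\ell(f(x)\ell)$ is nonzero and
\begin{equation}\label{hyp}
T_x\ell=\{w\in\C^d:\Im(w^\top N_\ell(x))=0\}.
\end{equation}
\end{lemma}

\begin{proof}
The matrices $S\in\Lk$ whose entries satisfy $s_{ij}=0$ whenever $i,j\ge3$ form a space of dimension $2d-1$. Suppose $S\ell=0$ for such a matrix. For $i\ge3$ we have $s_{i1}\ell_1+s_{i2}\ell_2=0$, so row $i$ vanishes, and hence $s_{1i}=s_{2i}=0$. The first two rows then vanish for the same reason. Therefore $T_{x_0}\ell$ has real dimension at least $2d-1$. On the other hand, $(S\ell)^\top H\bar\ell$ is real for every $S\in\Lk$, because $S^\top H$ is real and symmetric. This proves (\ref{hyp0}).

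For $x$ near $x_0$ write
\[
f(x)\ell=e^{a(x)+i\theta(x)}\,(1,z(x)),
\]
where $a$ and $\theta$ are real $C^1$ functions and $z(x)\in\C^{d-1}$. The hyperplane (\ref{hyp0}) does not contain $i\ell$, so together with $\C\ell$ it spans $\C^d$. Hence $z$ is a submersion at $x_0$. We can therefore choose a compact connected neighborhood $\mathcal U$ of $x_0$ such that $f(\mathcal U)$ is not resonant and $z(\mathcal U)$ is a closed ball $\mathcal B$ centered at $z(x_0)$.

Fix $n\ge1$. By (\ref{res2}), the compact convex hull of $\{(f(x)\ell)^{\otimes n}:x\in\mathcal U\}$ does not contain zero. A separating functional gives a complex homogeneous polynomial $\Gamma_n$ of degree $n$ with
\begin{equation}\label{sep}
\Re\,\Gamma_n(f(x)\ell)>0\quad\text{for all }x\in\mathcal U.
\end{equation}
Thus $\Gamma_n(1,\cdot)$ has no zero on $\mathcal B$, and it equals $e^{ng_n}$ for some $g_n$ holomorphic near $\mathcal B$. By (\ref{sep}), the continuous function $n\theta(x)+n\Im g_n(z(x))$ has a positive cosine on the connected set $\mathcal U$. After adding a multiple of $2\pi i/n$ to $g_n$, we obtain
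\[
|\theta(x)+\Im g_n(z(x))|<\frac{\pi}{2n}\quad\text{for all }x\in\mathcal U.
\]
Consequently $\Im g_n$ converges uniformly on $\mathcal B$ as $n\to\infty$. A uniform limit of pluriharmonic functions is pluriharmonic, so inside the ball the limit equals $\Im g$ for some holomorphic $g$. Then $\theta(x)+\Im g(z(x))=0$ near $x_0$. Define
\[
F_\ell(w)=w_1\exp\{g(w_2/w_1,\dots,w_d/w_1)\}.
\]
Its gradient is nonzero because $w^\top\nabla F_\ell(w)=F_\ell(w)\ne0$. Also $\Im F_\ell(f(x)\ell)=0$ near $x_0$, and differentiating this identity shows that $T_x\ell$ lies in the hyperplane in (\ref{hyp}). Equality holds because $\dim T_x\ell\ge2d-1$ near $x_0$, by the continuity of $Df$.
\end{proof}

\begin{lemma}\label{lem4}
If $f$ is admissible, then its image lies in $A\Lk^+B$ for some $\mathbf k$ and some invertible matrices $A$ and $B$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=1$, the function $f$ has a constant sign and there is nothing to prove. For $d\ge2$, define
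\[
\mathcal H_x=\{G\in\R^{d\times d}:S^\top G\text{ is symmetric for all }S\in T_x\}.
\]
Replacing $f$ by $AfB$ replaces $\mathcal H_x$ by $(A^\top)^{-1}\mathcal H_xB$. Hence Lemma \ref{lem2} shows that $\mathcal H_x\ne\{0\}$ and $f(x)\in T_x$ for every $x$. We will show that $\mathcal H_x$ is a line that does not depend on $x$. Fix $x_0$ and normalize $f$ there.

\smallskip
\noindent\emph{Step 1: $\mathcal H_x$ is a line with $C^1$ dependence on $x$.}
Let $\ell$ be generic and $x$ close to $x_0$. If $G\in\mathcal H_x$, the functional $w\mapsto\Im(w^\top G\bar\ell)$ vanishes on $T_x\ell$. By (\ref{hyp}),
\begin{equation}\label{normal}
G\bar\ell\in\R\,N_\ell(x).
\end{equation}
In particular, $N_\ell(x_0)$ is a nonzero real multiple of $H\bar\ell$.

Suppose a real matrix $G$ satisfies (\ref{normal}) at $x_0$ for all generic $\ell$. Then $G\ell=c(\ell)H\ell$, where $c(\ell)=(G\ell)_1/\ell_1$ is both real and holomorphic. So $c$ is constant on an open set, and $G\in\R H$. Since the space of matrices is finite-dimensional, finitely many generic vectors already force $G\in\R H$.

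For these finitely many vectors, (\ref{normal}) is a real linear system in $G$ whose coefficients are $C^1$ in $x$. At $x_0$, and hence near $x_0$, it has no nonzero solution with upper left entry zero. Its solution space contains $\mathcal H_x\ne\{0\}$. Therefore $\mathcal H_x$ is a line, spanned by a matrix $H(x)$ with upper left entry one. By Cramer's rule $H(x)$ is $C^1$ near $x_0$, and $H(x_0)=H$.

\smallskip
\noindent\emph{Step 2: the derivative of $H(x)$ at $x_0$ is zero.}
A dot will denote the derivative at $x_0$, so that $\dot f(v)=Df(x_0)v$. We extend such derivatives complex-linearly to complex directions $v$. For any generic $\ell$, (\ref{normal}) gives $H(x)\bar\ell=c_\ell(x)N_\ell(x)$ near $x_0$, with $c_\ell$ real and $C^1$. Differentiating,
\[
\dot H(v)\bar\ell=\dot c_\ell(v)N_\ell(x_0)+c_\ell(x_0)\nabla^2F_\ell(\ell)\,\dot f(v)\ell.
\]
This holds for real $v$, and hence for complex $v$ by linearity. Homogeneity gives $\nabla^2F_\ell(\ell)\ell=0$. Thus, for generic $\ell$ and complex $v$,
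\begin{equation}\label{wedge}
\dot f(v)\ell\in\C\ell\quad\text{implies}\quad \dot H(v)\bar\ell\wedge H\bar\ell=0,
\end{equation}
where $u\wedge w=uw^\top-wu^\top$.

Now let $v$ be a real direction for which $\dot f(v)\in\Lk$ has $d$ distinct eigenvalues. Such directions form a nonempty open set. The real eigenvectors of $\dot f(v)$ span $\R^d$, so one of them, say $\ell_0$ with eigenvalue $\lambda$, has $H\ell_0\ne0$. Then $\Lk\ell_0=\R^d$, and we can choose real directions $v_1,\dots,v_d$ such that the vectors $\dot f(v_j)\ell_0$ form a basis. For complex $\ell$ near $\ell_0$, the equation
\[
\dot f(v(\ell))\ell=\lambda\ell,\qquad v(\ell)=v+\sum_{j=1}^da_j(\ell)v_j,
\]
determines holomorphic coefficients $a_j(\ell)$ that vanish at $\ell_0$.

The function $\Phi(\ell,y)=\dot H(v(\ell))y\wedge Hy$ is holomorphic in $(\ell,y)$. By (\ref{wedge}), $\Phi(\ell,\bar\ell)=0$ for generic $\ell$ near $\ell_0$, and so for all $\ell$ near $\ell_0$. Differentiating this identity with respect to $\ell$ and $\bar\ell$ shows that all Taylor coefficients of $\Phi$ at $(\ell_0,\ell_0)$ vanish. In particular,
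\[
\dot H(v)y\wedge Hy=0\quad\text{for all }y\in\C^d.
\]
So $\dot H(v)y$ is a multiple of $Hy$ whenever $Hy\ne0$, and the last $d-k_1$ rows of $\dot H(v)$ vanish.

Since $f(x)\in T_x$, the matrix $f(x)^\top H(x)$ is symmetric. Its derivative is $\dot f(v)^\top H+\dot H(v)$, whose first term is symmetric. Hence $\dot H(v)$ is symmetric, and $\dot H(v)=\diag(C,0)$ with $C$ of order $k_1$. Every nonzero vector is an eigenvector of $C$, so $C$ is a multiple of the identity. Its upper left entry is zero by the normalization of $H(x)$. Thus $\dot H(v)=0$ on an open set of directions, and hence in all directions.

\smallskip
\noindent\emph{Step 3: induction.}
As $x_0$ was arbitrary, $x\mapsto\mathcal H_x$ is a $C^1$ map into projective space with zero derivative. It is constant because the domain is connected. Keeping the normalization at one point $x_0$, we conclude that $f(x)^\top H$ is symmetric for all $x$. This means that
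\[
f(x)=\begin{pmatrix}f_{11}(x)&0\\ f_{21}(x)&f_{22}(x)\end{pmatrix}
\]
with $f_{11}(x)$ symmetric of order $k_1$. The block $f_{11}$ is invertible everywhere and equals the identity at $x_0$, so it is positive definite everywhere. If $k_1=d$, we are done.

Otherwise put $d'=d-k_1$. The derivative of $f_{22}$ has rank at least
\[
\frac{d(d+1)}2-\frac{k_1(k_1+1)}2-k_1d'=\frac{d'(d'+1)}2.
\]
A relation (\ref{res}) for values of $f_{22}$ is also one for the corresponding values of $f$, with $Q$ regarded as a polynomial in the last $d'$ coordinates. So $f_{22}$ is admissible, and by induction its image lies in some $A'\mathcal L^+_{\mathbf k'}B'$. The lemma follows with $\mathbf k=(k_1,\mathbf k')$, $A=\diag(I,A')$ and $B=\diag(I,B')$.
\end{proof}

In the last lemma we identify $\R^2$ with $\C$.

\begin{lemma}\label{lem5}
For every $p>0$ and $\kappa>1$, there are an integer $m\ge1$ and a random symmetric positive definite $2\times2$ matrix $Z$ with $\E(\|Z\|^p+\|Z^{-1}\|^p)<\infty$ and $\|Z\|\|Z^{-1}\|\le\kappa$ that have the following property. If $Y\sim N(0,I_2)$ is independent of $Z$, then
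\[
\E\{\cos(m\arg Y)\,g(ZY)\}=0\quad\text{for every bounded measurable }g.
\]
\end{lemma}

\begin{proof}
Let $m\ge4$ and $a=\pi/m$, and let $\Psi$ be uniform on $[0,2\pi)$. The real-linear map $Sy=y+ae^{i\Psi}\bar y$ is symmetric with eigenvalues $1\pm a$. Write
\[
1+ae^{i\Psi}=e^{L+i\Theta},\qquad |\Theta|<\pi/2.
\]
For each fixed $y\ne0$, the vector $Sy=y(1+ae^{i\Psi}\bar y/y)$ has the same law as $e^{L+i\Theta}y$. Also $(L,\Theta)$ has the same law as $(L,-\Theta)$.

Consider the Laplace density $\psi(b)=\frac12(p+1)e^{-(p+1)|b|}$, and put
\[
\chi(b)=-\E\{\psi(b-L)\cos(m\Theta)\}.
\]
As $m\to\infty$, we have $L\to0$ and $m\Theta\to\pi\sin\Psi$ uniformly in $\Psi$. Since $|\ln\{\psi(b-L)/\psi(b)\}|\le(p+1)|L|$, it follows that, uniformly in $b$,
\[
\chi(b)/\psi(b)\to-\E\cos(\pi\sin\Psi)=-J_0(\pi)=0.304\ldots,
\]
where $J_0$ is the Bessel function. Fix $m$ so large that $0<\chi\le\psi$ and $(1+a)/(1-a)\le\kappa$, and let $\gamma=\int\chi(b)\,db$.

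With probability $1/(1+\gamma)$ take $Z=e^\tau S$, where $\tau$ has density $\psi$ and is independent of $\Psi$. With the remaining probability take $Z=e^\tau I$, where $\tau$ has density $\chi/\gamma$. The stated bounds on $Z$ hold. Writing $G(b)=\E\{\cos(m\arg Y)g(e^bY)\}$, we have
\begin{align*}
&(1+\gamma)\E\{\cos(m\arg Y)g(ZY)\}\\
&\quad=\int\psi(b)\,\E\{\cos(m\arg Y)g(e^{b+L+i\Theta}Y)\}\,db+\int\chi(b)G(b)\,db.
\end{align*}
In the first integral, rotation invariance allows us to replace $Y$ by $e^{-i\Theta}Y$. When $\cos(m\arg Y-m\Theta)$ is expanded, the sine term drops out by the symmetry of $\Theta$. The first integral therefore equals
\[
\int\psi(b)\,\E\{\cos(m\Theta)G(b+L)\}\,db=-\int\chi(b)G(b)\,db,
\]
and the two integrals cancel.
\end{proof}

\noindent\textbf{Remark 1.} Lemma \ref{lem1} adapts the moment comparison in Lemma 3 of Peng and Qi (2025). In Lemma \ref{lem4}, the block structure of a single tangent space is due to de Seguins Pazzis (2025), and our contribution is to show that this structure cannot vary from point to point. Treating $\ell$ and $\bar\ell$ as independent variables is the standard polarization argument of several complex variables. Lemma \ref{lem5} uses the idea that a signed measure of positive total mass can be made positive by convolution with a diffuse law; see Ruzsa and Sz\'ekely (1988) and Pomatto, Strack and Tamuz (2020).

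\smallskip
\noindent\textbf{Remark 2.} The values of a root of block Cholesky type lie in a linear space of dimension $d(d+1)/2$. The linear span of the values of the correlation root contains all diagonal matrices. By differentiation at $R=I$, it also contains $D(E_{ij}+E_{ji})$ for all positive diagonal $D$ and all $i\ne j$, where $E_{ij}$ are the matrix units. This span has dimension $d^2$, so the correlation root violates (\ref{type}) for every $d\ge2$.

\smallskip
\noindent\textbf{Remark 3.} For the correlation root with $d=2$, no two values are resonant, so an eigenvalue argument like that of Lemma \ref{lem2} cannot detect the failure. Indeed, if $Z_j=D_jR_j^{1/2}$, then $Z_1Z_2^{-1}$ is similar to $(D_2^{-1}D_1)(R_1^{1/2}R_2^{-1/2})$. Both factors are positive definite because $R_1$ and $R_2$ commute. So $Z_1Z_2^{-1}$ has positive eigenvalues, and $p_1Z_1^{\otimes n}+p_2Z_2^{\otimes n}$ is invertible.

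Three values can be resonant. Let
\[
C=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
K=(K_{ab})_{a,b=0}^3=\begin{pmatrix}1&1&1&1\\3&1&-1&-3\\3&-1&-1&3\\1&-1&1&-1\end{pmatrix}.
\]
For $u_j>0$, the matrix $Z_j=\diag(1,u_j)\,C\diag(1,u_j)\,C$ is a value of the correlation root. In the monomial basis of cubic forms, the map $Q\mapsto\sum_jp_jQ(Z_j^\top\cdot)$ has matrix $MK$, where $M_{ab}=K_{ab}\sum_jp_ju_j^{a+b}$. Take $(u_1,u_2,u_3)=(1,s,s')$. For the weights $(1,0,0)$ we have $\det M=64$. For the weights $(1,5s^{-2},N)$, letting $s'\to0$, then $N\to\infty$, and then $s\to0$ gives
\[
\frac{\det M}{N}\to\det\begin{pmatrix}6&-1&-3\\-1&-1&3\\-1&1&-1\end{pmatrix}=-2.
\]
So for suitable $s$, $s'$ and $N$, $\det M$ vanishes at positive weights on the segment between these two choices.

\bigskip

We first deduce the positive result. Take $(X,Y,Z)=(\varepsilon_t,\eta_t,r(\Sigma_t))$ below, with $W=X_t-V_t$ or $W=0$. Then (\ref{con1}), (\ref{con2}) and (\ref{con3}) are equivalent for a root of block Cholesky type, provided that $\Sigma_t$ has all moments and $\eta_t$ has a moment-generating function.

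\begin{theorem}\label{thm1}
Let $Z$ be as in Lemma \ref{lem1}, let $X$ be a random variable, and let $Y$ and $W$ be random vectors in $\R^d$. Assume that $(X,Y)$ is independent of $(Z,W)$ and that $Y$ has a moment-generating function. Then, for $q\in(0,1)$,
\[
\P(X\le0|ZY+W)=q\quad\text{if and only if}\quad\P(X\le0|Y)=q.
\]
\end{theorem}

\begin{proof}
Since $\P(X\le0|Y,Z,W)=\P(X\le0|Y)$, the second condition implies the first. For the converse we use the reduction of Peng and Qi (2025). The first condition says that $T=I(X\le0)$ has mean $q$ and is independent of $ZY+W$. For $j=0,1$, let $Y_j$ be independent of $(Z,W)$ and have the law of $Y$ given $T=j$. Both $ZY_0+W$ and $ZY_1+W$ then have the law of $ZY+W$, and each $Y_j$ inherits a moment-generating function from $Y$. By Lemma \ref{lem1}, $Y_0$ and $Y_1$ have the same law. So $T$ is independent of $Y$.
\end{proof}

Next we show that the class of roots cannot be enlarged, however weak the heteroscedasticity is required to be.

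\begin{theorem}\label{thm2}
Let $r$ be a root that is not of block Cholesky type. Then there is a positive definite matrix $\Sigma_*$ such that, for every neighborhood $\mathcal O$ of $\Sigma_*$ and every $q\in(0,1)$, there is a model (\ref{QR}) with the following properties:

\noindent (a) $\eta_t\sim N(0,I_d)$, $\sigma_t=1$, and $X_t$ is a finite moving average of $\{V_t\}$;

\noindent (b) $\{\Sigma_t\}$ is stationary and periodic, and takes finitely many values, all in $\mathcal O$;

\noindent (c) condition (\ref{con1}) holds and condition (\ref{con3}) fails.
\end{theorem}

\begin{proof}
Differentiating $r(\Sigma)r(\Sigma)^\top=\Sigma$ shows that $Dr$ is injective, so its rank is $d(d+1)/2$. By Lemma \ref{lem4}, $r$ is not admissible. Hence there is a point $\Sigma_*$ all of whose neighborhoods have resonant images. We may take $\mathcal O$ to be open, and we obtain a relation (\ref{res}) with $Z_j\in r(\mathcal O)$.

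We first make the weights equal. For large $N$, put $N_j=\lceil Np_j\rceil$ and $s_j=(Np_j/N_j)^{1/n}$. As $s_j\to1$ and $r$ is scale-equivariant, $s_jZ_j\in r(\mathcal O)$ when $N$ is large. Listing $s_jZ_j$ exactly $N_j$ times and relabeling, we get matrices $Z_j=r(\Sigma^{(j)})$ with $\Sigma^{(j)}\in\mathcal O$ and
\begin{equation}\label{equal}
\sum_{j=1}^mQ(Z_j^\top\xi)=0\quad\text{for all }\xi\in\R^d.
\end{equation}

Let $\phi_s$ be the density of $N(0,s^2I_d)$, and define $h=\{Q(\nabla)\phi_{1/2}\}/\phi_1$. This function is a polynomial multiplied by $e^{-3|y|^2/2}$, so it is bounded. For $\eta\sim N(0,I_d)$, integration by parts gives
\begin{equation}\label{hft}
\E\{h(\eta)e^{i\zeta^\top\eta}\}=(-i)^nQ(\zeta)e^{-|\zeta|^2/8}.
\end{equation}
In particular, $h$ is not identically zero. Put $\delta=\min(q,1-q)/\sup|h|$.

Take $\eta_t\sim N(0,I_d)$, $\omega_t$ uniform on $(0,1)$, and $J$ uniform on $\{1,\dots,m\}$, all independent. Reading indices modulo $m$, set
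\[
\Sigma_t=\Sigma^{(J+t)},\qquad U_t=\varepsilon_t=\omega_t-q-\delta h(\eta_t),\qquad X_t=V_t+\frac12\sum_{l=1}^{m-1}V_{t-l}.
\]
This is a model (\ref{QR}) that satisfies (a) and (b). Since $\P(\varepsilon_t\le0|\eta_t)=q+\delta h(\eta_t)$, condition (\ref{con3}) fails.

Let $\Lambda=\sum_{j=1}^m\Sigma^{(j)}$. Given $J+t=j$, the vector $X_t-V_t$ is centered normal with covariance matrix $(\Lambda-\Sigma^{(j)})/4$ and is independent of $(\varepsilon_t,\eta_t)$. Also $|Z_j^\top\xi|^2=\xi^\top\Sigma^{(j)}\xi$. Hence, by (\ref{hft}) and (\ref{equal}),
\begin{align*}
\E\big[\{I(U_t\le0)-q\}e^{i\xi^\top X_t}\big]
&=\frac{\delta(-i)^n}{m}\sum_{j=1}^mQ(Z_j^\top\xi)\,e^{-\xi^\top\Sigma^{(j)}\xi/8}\,e^{-\xi^\top(\Lambda-\Sigma^{(j)})\xi/8}\\
&=\frac{\delta(-i)^n}{m}\,e^{-\xi^\top\Lambda\xi/8}\sum_{j=1}^mQ(Z_j^\top\xi)=0
\end{align*}
for all $\xi\in\R^d$. Uniqueness of Fourier transforms of finite signed measures gives (\ref{con1}).
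\end{proof}

In this example the volatility is bounded, and both $\eta_t$ and $X_t-V_t$ have moment-generating functions that are finite everywhere. Theorems \ref{thm1} and \ref{thm2} therefore show that Theorem 3 of Peng and Qi (2025) extends to a root $r$ if and only if $r$ satisfies (\ref{type}). This is a statement about the root over the whole class (\ref{QR}). It does not assert that the equivalence fails for any particular GARCH recursion.

Finally, we turn to the second question. With a single predictor and normal innovations, (\ref{con2}) and (\ref{con3}) are equivalent for every volatility. With two predictors this is false, even when the volatility matrix is nearly scalar.

\begin{theorem}\label{thm3}
Let $d=2$ and $r(\Sigma)=\Sigma^{1/2}$. For every $p>0$, $\kappa>1$ and $q\in(0,1)$, there are independent and identically distributed matrices $\Sigma_t$ with
\[
\E(\|\Sigma_t\|^p+\|\Sigma_t^{-1}\|^p)<\infty\quad\text{and}\quad\|\Sigma_t\|\|\Sigma_t^{-1}\|\le\kappa,
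\]
and innovations $(\varepsilon_t,\eta_t)$ with $\eta_t\sim N(0,I_2)$, such that (\ref{con1}) and (\ref{con2}) hold and (\ref{con3}) fails. This is so for all $\mu$, $\rho$ and $\{c_j\}$ for which model (\ref{QR}) is defined.
\end{theorem}

\begin{proof}
Take $m$ and $Z$ from Lemma \ref{lem5}, applied with $2p$ and $\sqrt\kappa$. Let $Z_t$ be copies of $Z$, let $\eta_t\sim N(0,I_2)$, and let $\omega_t$ be uniform on $(0,1)$, all independent. With $\delta=\min(q,1-q)$, set $\Sigma_t=Z_t^2$, $\sigma_t=1$ and
\[
\varepsilon_t=\omega_t-q-\delta\cos(m\arg\eta_t).
\]
Then $\P(\varepsilon_t\le0|\eta_t)=q+\delta\cos(m\arg\eta_t)$, so (\ref{con3}) fails. Since $V_t=Z_t\eta_t$, Lemma \ref{lem5} gives
\[
\E\big[\{I(U_t\le0)-q\}g(V_t)\big]=\delta\,\E\{\cos(m\arg\eta_t)g(Z_t\eta_t)\}=0
\]
for every bounded measurable $g$, which is (\ref{con2}). The vector $X_t-V_t$ is a function of $\{V_s:s<t\}$ and is therefore independent of $(U_t,V_t)$. Hence $\P(U_t\le0|V_t,X_t-V_t)=q$, and (\ref{con1}) follows.
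\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adrian, T. and Brunnermeier, M.K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.
\item de Seguins Pazzis, C. (2025). Spaces of triangularizable matrices. arXiv:2410.07942, version of April 2025.
\item Engle, R. (2002). Dynamic conditional correlation: a simple class of multivariate generalized autoregressive conditional heteroskedasticity models. \emph{Journal of Business \& Economic Statistics} 20, 339--350.
\item Hafner, C.M., Herwartz, H. and Maxand, S. (2022). Identification of structural multivariate GARCH models. \emph{Journal of Econometrics} 227, 212--227.
\item Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. \emph{The American Statistician} 72, 309--314.
\item Koenker, R. (2005). \emph{Quantile Regression}. Cambridge University Press.
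\item Lee, J.H. (2016). Predictive quantile regression with persistent covariates: IVX-QR approach. \emph{Journal of Econometrics} 192, 105--118.
\item Peng, L. and Qi, Y. (2025). A simplified condition for quantile regression. arXiv preprint, April 2025.
\item Pomatto, L., Strack, P. and Tamuz, O. (2020). Stochastic dominance under independent noise. \emph{Journal of Political Economy} 128, 1877--1900.
\item Ruzsa, I.Z. and Sz\'ekely, G.J. (1988). \emph{Algebraic Probability Theory}. Wiley.
\end{list}

\end{document}
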